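# Fixed vs. Resampled Neighbors: Sharp Memorization Thresholds from a Fan-Out Size Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch training of graph neural networks (GNNs) usually draws new neighbors at every iteration. A recent guarantee for fitting arbitrary labels keeps the neighbor sample fixed, and it improves as the fan-out size $\beta$ grows. We ask which fan-out sizes still allow such a fit when neighbors are resampled. We consider one-layer ReLU GNNs with the cross-entropy loss, $n=d^{\Theta(1)}$ training nodes of degree $d$ with few common neighbors, and Gaussian features of size $r$, where $\log d\ll r=d^{o(1)}$. The answer is not monotone in $\beta$. There are two sharp thresholds,
$$\beta_-=\frac{r}{2\log d},\qquad \beta_+=\frac{2d\log n}{r}.$$
Below $\beta_-$ and above $\beta_+$, a network of polynomial size fits random labels. Between them, no network of polynomial norm does asymptotically better than the zero predictor, whatever its width, batch size or training algorithm. For $r\ll\beta<\beta_+$ we also prove a width lower bound $(d/\beta)^{\Omega(\beta/r)}$ with unrestricted weights, and a generalization bound that covers predictors of exponentially large Lipschitz constant.

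## 1 Introduction

Neighbor sampling (Hamilton et al., 2017) makes GNN training affordable on large graphs: each node aggregates $\beta$ of its $d$ neighbors. Liu et al. (2026) study the passage from mini-batch to full-graph training as $\beta$ and the batch size $b$ grow. For a one-layer ReLU GNN with cross-entropy (CE) loss, their Theorem 2 states that stochastic gradient descent (SGD) fits any labels whose aggregated features are separated. The required width scales as $\beta^{-1}$ and the number of iterations as $b^{-1}\beta^{-5/2}$, with polynomial dependence on the other parameters.

**Existing Gaps.** That analysis samples the neighbors once, before training. Implementations normally resample them, so each node presents $\binom d\beta$ inputs, all with the same label. These inputs are numerous, but they are generated by only $d$ vectors, and counting them does not decide whether a small network can fit them. This leads to our question: *for which fan-out sizes can a GNN of polynomial size fit arbitrary labels when its neighbors are resampled?*

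**Challenges.** First, a polynomial network has enough parameters to store the entire graph, which rules out parameter counting. Second, near the lower threshold the inputs of different nodes are still well separated, so hardness cannot come from near collisions. Third, the weights may depend on all the features. Sharp constants therefore require control of rare samples that align with individual feature vectors.

**Contribution.** We answer the question as follows.

▷ We locate both thresholds, including their constants (Theorems 1 and 2). The lower bound is unconditional. Inside the window it rules out polynomial-time convergence of SGD at every batch size.

▷ We give an exponential lower bound in the upper part of the window. It applies to the width of one-layer GNNs and to the Lipschitz constant of any predictor. For the Lipschitz constant, the exponent is optimal up to a constant factor (Proposition 1).

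▷ We bound the gap between training and testing losses uniformly over these Lipschitz predictors, for arbitrary labels and arbitrary overlaps between neighborhoods (Theorem 3).

## 2 Preliminaries

**Graph.** There are $n$ training nodes. Node $i$ has a label $y_i\in\{\pm1\}$ and a set $\mathcal N_i$ of $d$ neighbors. A self-loop, if present, is sampled like any other neighbor. Every node $u$ has a feature $x_u\in\mathbb R^r$. For a nonempty set $S$ of nodes, define
$$z_S=|S|^{-1/2}\sum_{u\in S}x_u .$$
This is mean aggregation, up to a factor that the weights absorb. Given the features, $\mu_i$ denotes the law of $z_S$ for a uniform $\beta$-subset $S\subseteq\mathcal N_i$.

**Assumption 1.** There are constants $\kappa\in(0,1)$ and $q\in\{0,1,\dots\}$ such that $d^\kappa\le n\le d^{1/\kappa}$ and any two training nodes have at most $q$ common neighbors.

**Assumption 2.** The features are i.i.d. with law $\gamma=N(0,I_r)$, where $r/\log d\to\infty$ and $r\le d^{1/\kappa}$. The labels are i.i.d. uniform signs, independent of the features.

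A graph without 4-cycles satisfies the overlap condition with $q=1$. The Gaussian law is the one used by Liu et al. (2026). Limits are taken as $d\to\infty$, and "with high probability" refers to the features and labels.

**GNN model.** A one-layer GNN of width $h$ applies to the aggregate the function
$$f(z)=\sum_{j=1}^h v_j\,\sigma(\langle w_j,z\rangle+w_{j,0}),\qquad \sigma(t)=\max(t,0).$$
Its path norm is $\|f\|=\sum_j|v_j|(|w_j|^2+w_{j,0}^2)^{1/2}$, and $f$ is $\|f\|$-Lipschitz. The CE network of Liu et al. (2026) is the case $v_j=\pm1$, $w_{j,0}=0$.

## 3 Optimization under Resampling

We first define the objective (Sec. 3.1), and then determine when it can be made small (Sec. 3.2).

### 3.1 Optimization Setup

**Training objective.** Let $\ell(t)=\log(1+e^{-t})$. For every batch size, the expected loss of a fresh mini-batch is
$$L_\beta(f)=\frac1n\sum_{i=1}^n\int\ell(y_if(z))\,d\mu_i(z).$$
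Full-graph training is the case $\beta=d$. The zero predictor has loss $\log2$.

**Two ways to recognize a node.** A sampled neighbor has a component of about $\sqrt{r/\beta}$ along the aggregate. Among the unsampled neighbors, the largest such component is about $\sqrt{2\log d}$. Individual neighbors therefore stand out when $\beta<\beta_-$.

The sampled aggregate is also a noisy copy of the full aggregate. Their mutual information is
$$I_\beta=\frac r2\log\frac{d}{d-\beta},$$
which reaches $\log n$ at $\beta=(1+o(1))\beta_+$. We show that a polynomial one-layer GNN fails when neither signal is available.

### 3.2 Memorization Results

Theorems 1 and 2 and Proposition 1 use Assumptions 1 and 2. Fix $\delta\in(0,1)$. The proofs are in Appendices B–E.

**Theorem 1.** (Memorization outside the Window) *Let $q<\beta\le d$, and suppose that $\beta\le(1-\delta)\beta_-$ or $\beta\ge(1+\delta)\beta_+$. There is a constant $C=C(\delta,\kappa,q)$ such that, with high probability, some one-layer GNN with $h\le d^C$ and $\|f\|\le d^C$ has $L_\beta(f)=o(1)$.*

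**Theorem 2.** (No Memorization inside the Window) *Let $\beta\le(1-\delta)\beta_+$.*

*(a) Suppose $r=d^{o(1)}$ and $\beta\ge(1+\delta)\beta_-$. For every constant $A$, with high probability,*
$$\inf_{\|f\|\le d^A}L_\beta(f)\ge\log2-o(1),$$
*where the infimum is over one-layer GNNs of all widths.*

*(b) Suppose $r=o(\sqrt d)$ and $\beta/r\to\infty$, and put $B=(d/\beta)^{\beta/(40r)}$. Then $B=d^{\omega(1)}$. With high probability, $L_\beta(f)\ge\log2-o(1)$ uniformly over all $B$-Lipschitz functions $f:\mathbb R^r\to\mathbb R$ and all one-layer GNNs of width $h\le B$ with arbitrary weights.*

The condition $\beta>q$ in Theorem 1 prevents two nodes from drawing the same sample. At $\beta\sim\beta_+/2$ and $r=d^{o(1)}$, the bound in Theorem 2(b) is $B=\exp(d^{1-o(1)})$.

**Proposition 1.** (Separation of All Samples) *Let $q<\beta\le d$. With high probability, any two sampled aggregates of different training nodes are at distance at least*
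$$\alpha=\beta^{-1/2}\Big(n\tbinom d\beta\Big)^{-3/r},$$
*and some $(2\alpha^{-1}\log d)$-Lipschitz function has $L_\beta\le1/d$.*

*Remark 3.1.* In the range of Theorem 2(b), Proposition 1 shows that the least Lipschitz constant of a fitting predictor is $(d/\beta)^{\Theta(\beta/r)}$. For $(1+\delta)\beta_-\le\beta\le r$, it gives $\alpha\ge d^{-4}$. There the separation assumption of Liu et al. (2026) holds for all samples at once with polynomial $1/\alpha$, and Theorem 2(a) still applies.

*Remark 3.2.* Run SGD with $v_j=\pm1$ and learning rate $\eta$. With high probability all neighbor features have norm at most $2\sqrt r$, so each step moves each neuron by at most $3\eta\sqrt{\beta r}$. After $T$ steps,
$$\|f_T\|\le\|f_0\|+3h\eta T\sqrt{\beta r}.$$
If $\|f_0\|,h,\eta,T$ are polynomially bounded, Theorem 2(a) keeps the loss of every iterate above $\log2-o(1)$, at every batch size. With a fixed sample, width $2n$ suffices for every $\beta>q$ (Appendix B).

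*Remark 3.3.* If $r=o(\sqrt d)$, Theorem 2(b) applies at $\beta=\lceil\sqrt d\,\rceil$. If $r\ge3\sqrt{d\log d\log n}$, the two ranges in Theorem 1 overlap for $\delta=1/3$. Hard fan-out sizes thus disappear at $r\approx\sqrt d$, up to a logarithmic factor.

**Answering our research question:** Theorems 1 and 2(a) give an easy–hard–easy transition at $\beta_-$ and $\beta_+$. A polynomial convergence guarantee for a fixed sample cannot extend to the resampled loss.

**Obs.1: More neighbors can make fitting harder.** Multiplying $\beta$ by a factor arbitrarily close to one can raise the best loss of polynomial networks from $o(1)$ to $\log2-o(1)$. A larger batch cannot compensate, because it leaves $L_\beta$ unchanged.

## 4 Generalization under Resampling

We now allow informative labels (Sec. 4.1) and show that resampling limits overfitting (Sec. 4.2).

### 4.1 Problem Setup

Take $n$ nodes of degree $d$ in any graph with i.i.d. features of law $\gamma$. The neighborhoods may overlap arbitrarily, and the labels $y_i\in\{\pm1\}$ may depend on the features. Draw i.i.d. uniform signs $s_i$, independent of features and labels. Node $i$ is used for training if $s_i=1$ and for testing otherwise.

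For a loss $\phi(z,y)$, define
$$\operatorname{Gap}(\phi)=\frac2n\sum_{i=1}^n s_i\int\phi(z,y_i)\,d\mu_i(z).$$
This is the training loss minus the testing loss, each normalized by its expected number of nodes. Both use the same fan-out size. Let $\mathcal F_B$ be the set of losses with values in $[-1,1]$ that are $B$-Lipschitz in $z$.

### 4.2 Generalization Result

**Theorem 3.** *Suppose $8\le r\le\beta\le d/16$ and $r^2\le d$. There is an absolute constant $C$ such that, for all $B>0$ and $t\in(0,1]$,*
$$\mathbb E\sup_{\phi\in\mathcal F_B}|\operatorname{Gap}(\phi)|\le C\left(B\sqrt r\Big(\frac\beta d\Big)^{\beta/(16r)}+\frac r{\sqrt d}+n^{-t/(1+t)}e^{tI_\beta}\right).$$

*Remark 4.1.* For the parameters of Theorem 2(b), all three terms vanish with $t=\delta/2$. The endpoint $\beta_+$ is sharp. Above it, on graphs satisfying Assumption 1, Theorem 1 applied to the labels $s_iy_i$ gives a polynomial network that is almost always right on training nodes and almost always wrong on testing nodes.

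**Obs.2: Intermediate fan-out sizes prevent overfitting that full-graph training permits.** The bound of Liu et al. (2026) measures the mismatch between sampled training and full-neighborhood testing, which tends to shrink with $\beta$. Theorem 3 measures overfitting at a common fan-out size, and its last term grows with $\beta$.

## 5 Related Work

Liu et al. (2026) supply the model and the fixed-sample guarantee that motivate this paper. Wang et al. (2026) analyze the implicit regularization of graph samplers by backward error analysis. Random labels are a standard test of capacity (Zhang et al., 2017), and Bubeck et al. (2020) bound the size of shallow networks that fit a fixed list of points. Anagnostidis et al. (2023) give experimental evidence that image augmentation pushes a data set beyond a model's capacity. To our knowledge, memorization thresholds in the fan-out size have not been studied.

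Recognizing a sum of $\beta$ out of $d$ Gaussian vectors is a sparse regression problem, where $r=2\beta\log d$ is a familiar algorithmic threshold (Wainwright, 2009; Gamarnik and Zadik, 2022). The closest lower bound is that of Bandeira et al. (2022), for tests that are low-degree polynomials in both the design and the response. We borrow their idea of removing rare events before expanding. Theorem 2(a) concerns a different class: ReLU networks in the response, with weights that are arbitrary functions of the design. Its proof also uses the discriminator method of Hajnal et al. (1993) and the decomposition of Hoeffding (1948). The new step is a reweighting that cancels the low-order terms of the two classes exactly, outside a superpolynomially small set.

Lemma D.1 follows work on the density of random subset sums (Lueker, 1998; Becchetti et al., 2022), and compares their distribution with a Gaussian. Lemma D.2 is a signed form of soft covering (Wyner, 1975; Hayashi, 2006).

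## 6 Conclusion

When the degree is large compared with the feature size, resampling creates a window of fan-out sizes in which polynomial one-layer GNNs cannot fit random labels. The window opens when individual neighbors stop being visible, and closes when the sample identifies the full aggregate. Appendix F discusses the limits of the analysis.

## References

- S. Anagnostidis, G. Bachmann, L. Noci, T. Hofmann. The curious case of benign memorization. ICLR, 2023.
- A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727, 2022.
- L. Becchetti et al. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS, 2020.
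- D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann. Statist., 2022.
- A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán. Threshold circuits of bounded depth. J. Comput. Syst. Sci., 1993.
- W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Trans. Inf. Theory, 2006.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- M. Liu, D. Zheng, J. Su, C. Wu. Full-graph vs. mini-batch training: Comprehensive analysis from a batch size and fan-out size perspective. ICLR, 2026. arXiv:2601.22678.
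- G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Struct. Algorithms, 1998.
- M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory, 2009.
- C. Wang, A. Vialle, R. Vaysse, T. Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.
- A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

## A Notations and Standard Facts

We write $\|\cdot\|_1$ for the total variation norm of a signed measure and $W_1$ for the Wasserstein distance. Under Assumption 2, define the shell
$$\mathcal S=\{z:\ \big||z|^2/r-1\big|\le\zeta\},\qquad \zeta=(\log d/r)^{1/4}\to0 .$$

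**(F1)** The chi-square tail bound gives $\gamma(\mathcal S^c)\le2e^{-\zeta^2r/8}=d^{-\omega(1)}$.

**(F2)** The vectors $z_U,z_S$ are standard Gaussian, with coordinatewise correlation $\rho=|U\cap S|/\sqrt{|U||S|}$. Hence
$$\langle z_U,z_S\rangle=\rho|z_S|^2+\sqrt{1-\rho^2}\,|z_S|\,G,$$
where $G\sim N(0,1)$ is independent of $z_S$.

**(F3)** (Marcinkiewicz–Zygmund) For i.i.d. $Y_1,\dots,Y_D$ and $p\ge2$,
$$\Big\|\frac1D\sum_u(Y_u-\mathbb EY_u)\Big\|_{L^p}\le C\sqrt{p/D}\,\|Y_1\|_{L^p}.$$

**(F4)** (Bonferroni) If $e_j$ is the $j$-th elementary symmetric polynomial of numbers $\psi_u\in[0,1]$, then $\big|\prod_u(1-\psi_u)-\sum_{j<k}(-1)^je_j\big|\le e_k$.

**(F5)** (Hoeffding, 1963, Theorem 4) Let $H$ be the overlap of two independent uniform $\beta$-subsets of a $d$-set, and let $\theta=\beta/d$. Its moment generating function is at most that of $\mathrm{Bin}(\beta,\theta)$. Thus $\mathbb Ee^{s(H-\beta\theta)}\le\exp(\beta\theta(e^s-1-s))$ for all real $s$.

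## B Proof of the Memorization Theorem

### B.1 Proof of Theorem 1

Choose a constant $0<c<1/(4q+4)$ with $(1+\delta)(1-3c)^2\ge1+\delta/2$, and an integer $k_1\ge\max\{q/c,\,3/(\kappa\delta)\}$. Define $k$ by the first case that applies:

1. If $\beta<k_1$, take $k=\beta$.
2. If $\beta\ge(1+\delta)\beta_+$, take $k=d$.
3. If $\beta\le(1-\delta)\beta_-$, take $k=k_1$.

Put $k'=\min(k,\beta)$ and $\rho_*=k'/\sqrt{k\beta}$. In the three cases, $\rho_*^2r/2$ is at least $r/2$, $(1+\delta)\log n$ and $(1+\delta)k\log d$, respectively.

Let $\operatorname{ramp}(t)=\sigma(t)-\sigma(t-1)\in[0,1]$, and set
$$f(z)=M\sum_{i=1}^ny_i\sum_{U\subseteq\mathcal N_i,\ |U|=k}\operatorname{ramp}\big(\langle z_U,z\rangle-(1-c)\rho_*r\big).$$
The width $2n\binom dk$ is polynomial. We will take $M\le\log d$, so by (F1) the path norm is polynomial with high probability.

Fix a node $i$ and a sample $S\subseteq\mathcal N_i$. Choose a $k$-set $U_0\subseteq\mathcal N_i$ that contains $S$ or is contained in it. At the input $z_S$, let $N$ be the number of nonzero ramps of other nodes, plus one if the ramp of $U_0$ is less than one. We show that $\mathbb EN\to0$, uniformly in $i$ and $S$. By (F1), it suffices to consider $z_S\in\mathcal S$.

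The set $U_0$ has correlation $\rho_*$ with $S$. By (F2), its ramp equals one unless
$$|G|\ge\big((c-\zeta)\rho_*r-1\big)/\sqrt{2r},$$
and the right side tends to infinity.

A set $U$ of another node has $\rho\le\rho_*q/k'$. By (F2), for large $d$ its ramp is nonzero with probability at most
$$\exp\big(-\tfrac12(1-2c-q/k')^2\rho_*^2r\big).$$
In case 1, $1-2c-q/k'\ge1/(2q+2)$, so this is $d^{-\omega(1)}$. In cases 2 and 3 we have $q/k'\le c$. Summing over $U$ then gives at most $n^{-\delta/2}$ and $nd^{-\delta k/2}$, respectively. Both tend to zero.

Finally, $y_if(z_S)\ge M(1-N)$. Since $\ell$ is decreasing and 1-Lipschitz, $\ell(y_if(z_S))\le e^{-M}+MN$. Letting $M\to\infty$ slowly gives $\mathbb EL_\beta(f)\to0$, and Markov's inequality finishes the proof. ∎

For fixed samples $S_i$, keep only the ramp of $U=S_i$ at each node. The calculation of case 1 applies for every $\beta>q$, which gives the width $2n$ stated in Remark 3.2.

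### B.2 Proof of Proposition 1

Samples $S,S'$ of different nodes are distinct, so $z_S-z_{S'}\sim N(0,vI_r)$ with $v\ge2/\beta$. Bounding each coordinate gives
$$\mathbb P(|z_S-z_{S'}|<\alpha)\le(\alpha\sqrt\beta)^r=\Big(n\tbinom d\beta\Big)^{-3}.$$
A union bound over pairs proves the separation. Assign the value $y_i\log d$ to every aggregate of node $i$, and take a Lipschitz extension to $\mathbb R^r$. ∎

## C Proof of Theorem 2(a)

If $\beta>r^2$, part (a) follows from part (b), which is proved independently in Appendix D. Passing to subsequences, we may assume $(1+\delta)\beta_-\le\beta\le r^2$. In particular, $\beta\to\infty$ and $\beta=d^{o(1)}$.

We construct a reweighting of the samples under which every neuron is almost uncorrelated with the labels. The preparation has three steps.

*Step 1: Reducing to independent blocks.* Condition on labels with $|\sum_iy_i|\le n^{2/3}$, which holds with high probability. Let $g=\lfloor d^{\kappa/2}\rfloor$. Split all but $o(n)$ nodes into groups of $g$ positive and $g$ negative nodes.

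Each node has at least $d-2gq$ neighbors that it shares with no other member of its group. Keep $\beta D$ of them, where
$$D=\lfloor(d-2gq)/\beta\rfloor=d^{1-o(1)}.$$
A sample uses only kept neighbors with probability at least $1-\beta(2gq+\beta)/d=1-o(1)$. Conditionally on this event, it can be generated by partitioning the kept neighbors at random into $\beta$ blocks of size $D$ and drawing one from each block.

The loss is nonnegative, and the infimum of an average is at least the average of the infima. It therefore suffices to treat one group with fixed blocks and prove
$$\mathbb E\inf_{\|f\|\le d^A}\frac1{2g}\sum_i\int\ell(y_if)\,d\mu_i\ge\log2-o(1).\tag{1}$$
For the rest of this appendix, $\mu_i$ denotes the law obtained by drawing one neighbor per block. These random measures are independent across the group. The original infimum is at most $\log2$, so (1) and Markov's inequality give the high-probability statement.

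*Step 2: Expanding the law of one node.* Drop the index $i$, and write convolution as a product. Let $P_l$ be the empirical law of $x_u/\sqrt\beta$ over block $l$. Put $\gamma_0=N(0,I_r/\beta)$ and $\Delta_l=P_l-\gamma_0$. Write $P_J$ and $\Delta_J$ for the products over $l\in J\subseteq[\beta]$.

Fix a constant integer $k\ge1$, to be chosen later, and let $m=4k$. Expand $\mu=\prod_l(\gamma_0+\Delta_l)$, grouping the terms of order at least $m$ by their first $m$ indices:
$$\mu=\mu^\circ+\sum_{|J|=m}\Delta_JQ_J,\qquad \mu^\circ=\sum_{|J|<m}\Delta_J\gamma_0^{\beta-|J|}.\tag{2}$$
Here $Q_J=\gamma_0^{\max J-m}\prod_{l>\max J}P_l$ is a probability measure independent of the blocks in $J$.

Let $\Lambda_J$ be the density of $P_J\gamma_0^{\beta-|J|}$ with respect to $\gamma$. Expanding each $\Delta_l$ shows that $\mu^\circ$ has density
$$\Lambda=\sum_{|J|<m}c_J\Lambda_J,\qquad \sum_Jc_J=1,\qquad \sum_J|c_J|\le(2\beta)^m=d^{o(1)},\tag{3}$$
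with deterministic coefficients $c_J$.

*Step 3: Removing inputs that align with a feature.* Set
$$a=(1+\delta)^{-1/2},\qquad c=(1-a)^2/4,\qquad \tau=(1+c)\sqrt{2\log d}.$$
The lower bound on $\beta$ says that $\sqrt{r/\beta}\le a\sqrt{2\log d}$. Define
$$\psi(z,x)=\operatorname{ramp}\big(\langle x,z\rangle/|z|-\tau+1\big),\qquad \chi(z)=\mathbf 1_{\mathcal S}(z)\prod_u\big(1-\psi(z,x_u)\big),$$
where $u$ ranges over the kept neighbors. Let $e_j(z)$ be the $j$-th elementary symmetric polynomial of the numbers $\psi(z,x_u)$, and put $R=\chi\Lambda$.

The following lemmas are proved in Appendix E.

**Lemma C.1.** *For large $d$, all $j\ge1$, $|J|<m$ and $z\in\mathcal S$,*
$$\mathbb E\int_{\mathcal S}e_j\,d\mu\le d^{-cj},\qquad \mathbb E[e_j(z)\Lambda_J(z)]\le d^{-cj}.$$

**Lemma C.2.** *Uniformly over $z\in\mathcal S$:*

1. *$\mathbb ER(z)=1+o(1)$;*
2. *$|R(z)|\le d^{O(1)}$ for all values of the features;*
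3. *for a deterministic $K=d^{o(1)}$, $\mathbb P(|R(z)|>K)=d^{-\omega(1)}$.*

**Lemma C.3.** *Let $\Phi$ be the set of neurons $\sigma(\langle w,z\rangle+w_0)$ with $|w|^2+w_0^2\le1$. Uniformly over deterministic measurable functions $\xi:\mathbb R^r\to[0,2]$,*
$$\mathbb E\sup_{\phi\in\Phi}\Big|\int\xi\chi\phi\,d(\mu-\mu^\circ)\Big|\le d^{-ck+o(1)}.$$

**Proof of Theorem 2(a).** Fix $\epsilon_0\in(0,1)$, and let $[t]$ denote $t$ clipped to $[1-\epsilon_0,1+\epsilon_0]$. Let $R_+$ and $R_-$ be the averages of $R_i$ over the positive and negative nodes of the group. By Lemma C.2 and Hoeffding's inequality for the variables $R_i\mathbf 1\{|R_i|\le K\}$,
$$\sup_{z\in\mathcal S}\mathbb P\big(|R_\pm(z)-1|>\epsilon_0\big)=d^{-\omega(1)}.\tag{4}$$

Weight each class by the density of the other: set $\xi_i=[R_{-y_i}]$. Then
$$\frac1{2g}\sum_iy_i\int\xi_i\chi_i\phi\,d\mu_i^\circ=\frac12\int_{\mathcal S}\phi\,\big([R_-]R_+-[R_+]R_-\big)\,d\gamma .$$
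The integrand vanishes unless clipping occurs, and it is always bounded by $d^{O(1)}$. By (4) and Fubini's theorem, the expected supremum of the absolute value over $\phi\in\Phi$ is $d^{-\omega(1)}$.

The function $\xi_i$ is independent of the kept features of node $i$, so Lemma C.3 applies conditionally on it. Hence
$$\Xi:=\sup_{\phi\in\Phi}\Big|\frac1{2g}\sum_iy_i\int\xi_i\chi_i\phi\,d\mu_i\Big|\quad\text{satisfies}\quad\mathbb E\,\Xi\le d^{-ck+o(1)}.$$

We have $0\le\xi_i\chi_i\le1+\epsilon_0$, $\ell\ge0$ and $\ell(t)\ge\log2-t/2$. Every one-layer GNN therefore satisfies
$$\frac1{2g}\sum_i\int\ell(y_if)\,d\mu_i\ \ge\ \frac{1-\epsilon_0}{1+\epsilon_0}\cdot\frac{\log2}{2g}\sum_i\int\chi_i\,d\mu_i-\|f\|\,\Xi .$$
Since $\mathbb E\mu_i=\gamma$, (F1), (F4) and Lemma C.1 give $\mathbb E\int\chi_i\,d\mu_i\ge\gamma(\mathcal S)-d^{-c}=1-o(1)$. Choose $k>A/c$, let $d\to\infty$, and then let $\epsilon_0\to0$. This proves (1). ∎

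## D Proof of Theorem 3 and Theorem 2(b)

We return to the measures $\mu_i$ of Section 2. Put
$$\theta=\beta/d,\qquad \epsilon=\theta^{\beta/(16r)},\qquad \nu_i=N\big(\sqrt\theta\,z_{\mathcal N_i},(1-\theta)I_r\big).$$

**Lemma D.1.** *Under the hypotheses of Theorem 3, there are probability measures $\tilde\mu_i$, depending on the features, such that*
$$\mathbb EW_1(\mu_i,\tilde\mu_i)\le\epsilon\sqrt{2r},\qquad \mathbb E\|\tilde\mu_i-\nu_i\|_1\le Cr/\sqrt d .$$

**Lemma D.2.** *Let $V\subseteq[n]$ be random, and let $s_i$ be i.i.d. uniform signs, independent of $V$ and the features jointly. For $t\in(0,1]$,*
$$\mathbb E\Big\|\frac1n\sum_{i\in V}s_i\nu_i\Big\|_1\le n^{-t/(1+t)}e^{tI_\beta}.$$

**Proof of Theorem 3.** Replacing $\mu_i$ by $\nu_i$ changes $\int\phi(z,y_i)\,d\mu_i$ by at most $BW_1(\mu_i,\tilde\mu_i)+\|\tilde\mu_i-\nu_i\|_1$, uniformly over $\mathcal F_B$. Lemma D.1 bounds this error. For what remains, apply Lemma D.2 to each of the two label classes. ∎

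**Proof of Theorem 2(b).** Since $\beta_+=o(d)$, the hypotheses of Lemma D.1 hold for large $d$. The quantity $(\beta/r)\log(d/\beta)$ is at least $(\beta/4r)\log d$ if $\beta\le d^{3/4}$, and at least $d^{1/4}$ otherwise. Hence $B=d^{\omega(1)}$, and
$$B\epsilon\le B\sqrt\epsilon=\theta^{\beta/(160r)}=d^{-\omega(1)}.\tag{5}$$

Let $\bar\ell=\min(\ell,2\log2)$ and $\varphi(t)=(\bar\ell(t)-\bar\ell(-t))/2$. The function $\varphi$ is monotone, 1-Lipschitz and bounded by one in absolute value. Since $\bar\ell(t)+\bar\ell(-t)\ge2\log2$,
$$L_\beta(f)\ge\log2-\Big\|\frac1n\sum_iy_i\nu_i\Big\|_1-\frac1n\sum_i\Big|\int\varphi\circ f\,d(\mu_i-\nu_i)\Big|.$$
We have $I_\beta\le(1-\delta+o(1))\log n$. Lemma D.2 with $t=\delta/2$ bounds the expectation of the middle term by $n^{-\delta^2/4+o(1)}$. By Markov's inequality, it remains to show
$$\mathbb E\sup_f\Big|\int\varphi\circ f\,d(\mu_i-\nu_i)\Big|\to0.\tag{6}$$
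For $B$-Lipschitz functions, this follows from Lemma D.1 and (5).

Now consider networks of width $h\le B$, and write $F=\varphi\circ f$. Given the features, couple $z'\sim\mu_i$ and $z\sim\nu_i$ through $\tilde\mu_i$. The coupling does not depend on $f$, and by Lemma D.1 it can be chosen so that, averaged over the features,
$$\mathbb P(|z-z'|>\sqrt\epsilon)\le\sqrt{2r\epsilon}+Cr/\sqrt d=o(1).$$

Put $\varrho=\sqrt{r\epsilon}$. Every one-dimensional marginal of $\nu_i$ has density at most one. So the ball of radius $\varrho$ around $z$ meets a kink hyperplane of $f$ with probability at most $2h\varrho$.

Outside these two events, $f$ is affine on the ball, and $z'$ lies in the convex hull of the points $z\pm\varrho\mathbf e_j$, where $\mathbf e_j$ are the coordinate vectors. Monotonicity of $\varphi$ gives
$$|F(z')-F(z)|\le\sum_{j,\pm}|F(z\pm\varrho\mathbf e_j)-F(z)|.$$
On any line, $f$ has at most $h+1$ affine pieces, so $F$ has total variation at most $2(h+1)$. Conditioning on the other coordinates of $z$ bounds the mean of each summand by $2(h+1)\varrho$. The left side of (6) is thus $o(1)+O(Br^{3/2}\sqrt\epsilon)$, which vanishes by (5). ∎

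## E Proofs of the Main Lemmas

### E.1 Proof of Lemma C.1

Allow also $J=[\beta]$. Given the features, $P_J\gamma_0^{\beta-|J|}$ is the law of
$$z=\beta^{-1/2}\Big(\sum_{u\in S}x_u+\sqrt{\beta-|J|}\,Z\Big),$$
where $S$ contains one uniform element of each block in $J$, and $Z\sim\gamma$ is independent. For each fixed $S$, the unconditional law of $z$ is $\gamma$. By Bayes' rule, both claims follow from the bound $\mathbb E[e_j(z)\mid z,S]\le d^{-cj}$ for $z\in\mathcal S$.

Write $G_u=\langle x_u,z\rangle/|z|$, and condition on $z$ and $S$. The $G_u$ with $u\in S$ are jointly Gaussian, with mean $\lambda=|z|/\sqrt\beta\le(a+o(1))\sqrt{2\log d}$ and covariance $I-\beta^{-1}\mathbf 1\mathbf 1^\top\preceq I$. The other $G_u$ are i.i.d. standard Gaussian and independent of these.

Consider a $j$-set $U$ with $j_1$ elements in $S$. The product $\prod_{u\in U}\psi(z,x_u)$ vanishes unless $G_u\ge\tau-1$ for all $u\in U$. A Gaussian tail bound for $\sum_{u\in U\cap S}G_u$, together with independence of the rest, bounds the probability of this event by
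$$e^{-j_1(\tau-1-\lambda)^2/2}\,e^{-(j-j_1)(\tau-1)^2/2}.$$
The sum over $U$ is at most
$$\Big(\beta e^{-(\tau-1-\lambda)^2/2}+d\,e^{-(\tau-1)^2/2}\Big)^j\le\big(d^{-4c+o(1)}+d^{-2c+o(1)}\big)^j\le d^{-cj}.\qquad∎$$

### E.2 Proof of Lemma C.2

We have $\mathbb E\Lambda_J(z)=1$, and $0\le1-\chi\le e_1$ on $\mathcal S$. So (3) and Lemma C.1 give $|\mathbb ER(z)-1|\le d^{-c+o(1)}$, which is claim 1.

By (3), it suffices to prove claims 2 and 3 for each of the $d^{o(1)}$ functions $\chi\Lambda_J$. The case $J=\emptyset$ is trivial. Otherwise put $j=|J|$ and $\varrho=j/\beta$, so that $\varrho\to0$ and $\varrho r=O(\log d)$. Fix $z\in\mathcal S$. Now the variables $G_u=\langle x_u,z\rangle/|z|$ are i.i.d. standard Gaussian.

The density $\Lambda_J(z)$ is the average, over the sets $S$ of Section E.1, of
$$\exp\Big(-\frac r2\log(1-\varrho)-\frac{\varrho(|z|^2+|z_S|^2)}{2(1-\varrho)}+\lambda'\sum_{u\in S}G_u\Big),\qquad \lambda'=\frac{|z|}{(1-\varrho)\sqrt\beta}.$$
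Here $\lambda'=(1+o(1))\sqrt{r/\beta}$. If $\chi(z)>0$, then every $G_u\le\tau$, and the exponent is at most $O(\log d)$. This proves claim 2.

By (F1), all the vectors $z_S$ lie in $\mathcal S$ with probability $1-d^{-\omega(1)}$. The first two terms of the exponent then sum to $-j\lambda'^2/2+o(\log d)$. On this event,
$$\chi(z)\Lambda_J(z)\le d^{o(1)}\prod_{l\in J}\Big(\frac1D\sum_{u\in\text{block }l}Y_u\Big),\qquad Y_u=e^{\lambda'G_u-\lambda'^2/2}\,\mathbf 1\{G_u\le\tau\}.$$
The $Y_u$ are i.i.d. with mean at most one, and
$$0\le Y_u\le Y_{\max}:=e^{\lambda'\tau-\lambda'^2/2}\le d^{2a(1+c)-a^2+o(1)}\le d^{1-2c+o(1)}.$$
Convexity gives $\mathbb Ee^{Y_u/Y_{\max}}\le e^{2/Y_{\max}}$. A block average therefore exceeds $3$ with probability at most $e^{-D/Y_{\max}}=d^{-\omega(1)}$. This proves claim 3. ∎

### E.3 Proof of Lemma C.3

On $\mathcal S$ we have $|\xi\phi|\le4\sqrt r=d^{o(1)}$. By (F4), (3) and Lemma C.1, replacing $\chi$ by $\mathbf 1_{\mathcal S}\sum_{j<k}(-1)^je_j$ changes the expected supremum by at most $d^{-ck+o(1)}$.

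What remains is a signed sum of at most $d^k$ integrals $\int F\,d(\mu-\mu^\circ)$, where
$$F=\mathbf 1_{\mathcal S}\,\xi\,\phi\prod_{l=1}^j\psi(\cdot,x'_l),\qquad j<k,$$
and each $x'_l$ is a feature. The event that some feature has norm above $2\sqrt r$ contributes $d^{-\omega(1)}$, by (F1) and $\|\mu-\mu^\circ\|_1\le d^{o(1)}$.

Let $\mathcal H$ be the class of all such $F$, with $\phi\in\Phi$ and arbitrary vectors $|x'_l|\le2\sqrt r$. This class is deterministic. Its members are $d^{o(1)}$-Lipschitz, in supremum norm, in $O(r)$ parameters of size $d^{o(1)}$. It therefore has a $d^{-m}$-net with at most $e^p$ elements, where $2\le p=O(r\log d)=d^{o(1)}$.

Fix $F$ and a set $J$ with $|J|=m$. Conditionally on all other blocks, integration against $\Delta_l$ is a centered average of $D$ i.i.d. terms. Apply (F3) successively to the $m$ blocks in $J$. Each application replaces $F$ by a translate that is independent of the remaining blocks, so
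$$\Big\|\int F\,d(\Delta_JQ_J)\Big\|_{L^p}\le\big(C\sqrt{p/D}\big)^m\|F\|_\infty\le d^{-m/2+o(1)}.$$
The expected maximum of $e^p$ variables is at most $e$ times their largest $L^p$ norm. Summing the $\binom\beta m=d^{o(1)}$ terms in (2) and adding the net error gives
$$\mathbb E\sup_{F\in\mathcal H}\Big|\int F\,d(\mu-\mu^\circ)\Big|\le d^{-2k+o(1)}.$$
Multiplying by $d^k$ proves the lemma, since $c<1$. ∎

### E.4 Proof of Lemma D.1

Write $z_S=\sqrt\theta\,z_{\mathcal N_i}+\sqrt{1-\theta}\,X_S$. The vectors $X_S$ are standard Gaussian. If $H=|S\cap S'|$, then $X_S$ and $X_{S'}$ have coordinatewise correlation
$$\rho=\frac{H-\beta\theta}{\beta(1-\theta)}.$$

Put $\bar\epsilon=\sqrt{1-\epsilon^2}$. Given the features, let $\pi$ be the law of $\bar\epsilon X_S+\epsilon Z$, with $S$ uniform and $Z\sim\gamma$ independent. Let $\tilde\mu_i$ be the image of $\pi$ under $x\mapsto\sqrt\theta\,z_{\mathcal N_i}+\sqrt{1-\theta}\,x$. Coupling through the same $S$ gives
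$$\mathbb EW_1(\mu_i,\tilde\mu_i)\le\sqrt{r\big((1-\bar\epsilon)^2+\epsilon^2\big)}\le\epsilon\sqrt{2r}.$$

Also $\|\tilde\mu_i-\nu_i\|_1=\|\pi-\gamma\|_1$. For independent uniform $S,S'$, Cauchy–Schwarz and Mehler's Hermite expansion give
$$\mathbb E\|\pi-\gamma\|_1^2\le\mathbb E\int\Big(\frac{d\pi}{d\gamma}\Big)^2d\gamma-1=\mathbb E\sum_{\mathbf k\in\mathbb N_0^r}(\bar\epsilon^2\rho)^{k_1+\dots+k_r}-1=\mathbb E(1-\bar\epsilon^2\rho)^{-r}-1.$$
For $\rho\le1/2$, the second-order Taylor remainder of $(1-\bar\epsilon^2\rho)^{-r}$ is at most $r^2\rho^2e^{6r|\rho|}$. Since $x^2e^{6|x|}\le2(\cosh7x-1)$, for all possible $\rho$ we obtain
$$(1-\bar\epsilon^2\rho)^{-r}-1\le r\bar\epsilon^2\rho+2(\cosh7r\rho-1)+\epsilon^{-2r}\mathbf 1\{\rho>1/2\}.$$

The first term has mean zero. For the second, apply (F5) with $s=\pm7r/(\beta(1-\theta))$. Since $|s|\le8r/\beta\le8$ and $r^2\le d$, its mean is $O(r^2/d)$.

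For the third term, $\rho>1/2$ implies $H>\beta/2$, which has probability at most $2^\beta\theta^{\beta/2}\le\theta^{\beta/4}$. Its mean is thus at most $\theta^{\beta/8}\le8/d$, because $\beta\log(d/\beta)$ increases on $[8,d/16]$. Hence $\mathbb E\|\pi-\gamma\|_1^2\le Cr^2/d$. ∎

### E.5 Proof of Lemma D.2

Let $\Lambda_i=d\nu_i/d\gamma$. Averaging over the signs gives, pointwise,
$$\mathbb E_s\Big|\sum_{i\in V}s_i\Lambda_i\Big|\le\Big(\sum_{i=1}^n\Lambda_i^2\Big)^{1/2}\le\Big(\sum_{i=1}^n\Lambda_i^{1+t}\Big)^{1/(1+t)}.$$
Draw $z\sim\nu_i$. Then $z$ and $z_{\mathcal N_i}$ are standard Gaussian with correlation $\sqrt\theta$. Passing to their normalized sum and difference gives
$$\log\Lambda_i(z)=I_\beta+\frac{\sqrt\theta}2\big(|Z|^2-|Z'|^2\big),$$
with independent $Z,Z'\sim\gamma$. Consequently,
$$\mathbb E\int\Lambda_i^{1+t}\,d\gamma=e^{tI_\beta}(1-t^2\theta)^{-r/2}\le e^{t(1+t)I_\beta},$$
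where we used the convexity of $-\log(1-x)$. Jensen's inequality bounds the required expectation by $n^{-1}\big(ne^{t(1+t)I_\beta}\big)^{1/(1+t)}$. ∎

## F Extensions and Future Work

**Feature size.** The lower threshold is proved sharp only for $r=d^{o(1)}$. When $r$ is a positive power of $d$ and $r=o(\sqrt d)$, Theorems 1 and 2(b) locate it up to a logarithmic factor, and the upper threshold remains sharp. The benchmarks of Liu et al. (2026) have feature sizes above their average degrees, so our results do not explain their accuracy curves.

**Unrestricted weights.** For $\beta_-<\beta=O(r)$, we bound the path norm. Whether polynomial width suffices there with superpolynomial weights remains open.

**Other architectures.** The construction in Theorem 1 uses biases and is explicit; we do not show that SGD from Gaussian initialization finds it. The lower bounds assume that the predictor sees only the sampled aggregate. They do not cover a self-feature that is always retained, normalization by degrees within the batch, or several rounds of message passing.
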